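\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newenvironment{proof}{\par\noindent\textbf{Proof.}}%
{\nobreak\leavevmode\hfill$\Box$\par\bigskip}

\begin{document}
\title{A Short Proof of Lower Bounds for 2-Query Locally Decodable Codes
and 2-Server Private Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained, classical proof of the lower bound of Wehner
and de~Wolf for 2-query \emph{locally decodable codes} that use few bits.
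Suppose $n$ bits are encoded in $m$ symbols of $\ell$ bits each, and a
non-adaptive decoder achieves advantage $\eps$ against a $\delta$-fraction of
errors using $b$ predetermined bits from each of two symbols. We show that
$$
m\geq\frac1u\exp\left(\frac{\delta\eps^2n}{u}\right),
\qquad\mbox{where } u=\sum_{i=0}^b\binom{\ell}{i}.
$$
This contains their bound and removes a factor $2^b$ that it loses in the
exponent. The corresponding bound for one-round 2-server \emph{private
information retrieval} follows by a standard reduction. The proof is one
application of Parseval's identity and one of the maximum modulus principle.
It invokes no quantum information, matrix concentration or trace inequality.
\end{abstract}

\section{Introduction}

\subsection{Locally decodable codes}

A locally decodable code (LDC) stores an $n$-bit message in $m$ symbols, in such
a way that a few queries to a damaged codeword suffice to guess any chosen
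message bit. Katz and Trevisan~\cite{kt} began the study of how long such codes
must be. They showed that one may forget about the damage and consider
\emph{smooth} codes, whose decoder queries no position with probability above
$c/m$. For two queries and a small alphabet the length is exponential in $n$.
This is due to Goldreich et al.~\cite{gkst} for linear codes, and to Kerenidis
and de~Wolf~\cite{kw} for arbitrary codes.

Wehner and de~Wolf~\cite{ww} considered $\ell$-bit symbols of which the decoder
uses only $b$ bits. Put $u=\sum_{i=0}^b\binom{\ell}{i}$. Their main theorem
\cite[Theorem~6]{ww} says that a 2-query smooth code of this kind with
advantage $\eps$ has
\begin{equation}\label{eqww}
m\geq 2^{dn-\log u},\qquad
d=\left(1-H\left(\frac12+\frac{\eps}{2^{b+1}}\right)\right)\frac{2^{b+1}}{cu}
=\Theta\left(\frac{\eps^2}{2^bcu}\right).
\end{equation}
Their proof simulates two classical queries by a quantum query, extracts the
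answer to that query from a fixed state by postselection, takes many copies of
the state, and applies Nayak's bound on quantum random access
codes~\cite{nayak}, which rests on von Neumann entropy.

Several proofs without quantum states have appeared since. Ben-Aroya, Regev and
de~Wolf~\cite{brw} treat binary codes using matrix-valued hypercontractivity.
The shortest route we know writes the decoder for each bit as a matrix and
applies a noncommutative Khintchine inequality to a random signed sum of these
matrices; see Bri\"et~\cite{briet}, Arunachalam and Doriguello~\cite{ad}, and
Alrabiah et al.~\cite{agkm}. That inequality carries the weight of the argument
and needs its own proof (for instance by trace inequalities~\cite{oliveira,tropp},
or on Fock space~\cite{bknpw}). Moreover, applying it with the operator norms of
the decoder matrices gives an exponent of order $\eps^2n/(cu)^2$, which falls
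short of~(\ref{eqww}) when $cu\gg2^b$.

Here we prove, under the hypotheses of~(\ref{eqww}), that
$$
\ln(mu)\geq\frac{4\eps^2n}{cu}.
$$
The whole argument is in Sections~\ref{secdim}, \ref{ssecmatrix}
and~\ref{ssecmain}, and has two steps. (1)~We write the decoder for $x_i$ as a
symmetric matrix $A_i$ acting on a vector of parities of the codeword. Parseval's
identity shows that $A_i$ maps \emph{this} vector to a very short one, and no
other norm bound on $A_i$ is needed. (2)~We multiply $n$ matrix exponentials,
one for each message bit. The product is easy to average, since its factors are
independent, and its derivative at $0$ records the success of the decoder. The
maximum modulus principle compares the two.

Some of these ingredients are borrowed. The vector of parities is, up to a
change of basis, the quantum state used in~\cite{ww}. Averaging the decoder into
a matrix, without first extracting matchings, is done in~\cite{briet}. The
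inequality proved in step~(2) also follows from known bounds on the matrix moment
generating function, obtained from the Golden--Thompson
inequality~\cite{oliveira} or Lieb's theorem~\cite{tropp}. Interpolating a product
of exponentials from the line on which it is unitary is an idea of Sutter, Berta
and Tomamichel~\cite{sbt}, used for tail bounds by Garg et al.~\cite{glss}. They
derive multivariate trace inequalities from refined interpolation theorems. We
average over the message \emph{before} interpolating, which leaves one scalar
function and the plain three-lines theorem. This shortcut and the Parseval
estimate in step~(1) are our contribution.

\subsection{Private information retrieval}

In 2-server private information retrieval (PIR), introduced by Chor et
al.~\cite{cgks}, two servers hold the same $n$-bit database. A user wants one of
its bits and must hide from each server which one. Tabulating all possible
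answers gives a smooth code~\cite{kt,gkst}. So for $t$-bit queries and
$\ell$-bit answers, of which the user needs $b$ bits each, we obtain
$$
t\geq\frac{n}{4u}-\log(6u)
$$
for one-round schemes with perfect privacy and recovery. Again this saves a
factor $2^b$ over~\cite{ww}.

Combined with a bound from~\cite{kt}, the case $b=\ell$ shows that such schemes
communicate at least $(6-o(1))\log n$ bits, where~\cite{ww} had the constant~5.
The constant~6 is not new: Ball, Podolskii and Prior~\cite{bpp} attribute it to
a 2026 paper of Lee. We know that paper only through their citation, and claim
no priority for the improved bound when $b=\ell$.

\section{Preliminaries}

We write $\log$ for the base-2 logarithm and $H$ for binary entropy. For
$a\in\bits^\ell$ and $T\subseteq[\ell]$, the restriction of $a$ to $T$ is
$a_{|T}$, and $\chi_T(a)=(-1)^{\sum_{k\in T}a_k}$. Every real function of
$a_{|S}$ is a linear combination of the $\chi_T$ with $T\subseteq S$. By
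Parseval's identity, the squared coefficients of a $\pm1$-valued function sum
to~1. Norms of vectors are Euclidean.

\begin{definition}\label{defcodes}
Let $C:\bits^n\to(\bits^\ell)^m$. A \emph{2-query decoder that uses $b$ bits}
acts as follows on input $i\in[n]$. From $i$ and its random coins it chooses
positions $j_0,j_1\in[m]$, sets $S_0,S_1\subseteq[\ell]$ of size $b$, and a
function $f:\bits^{2b}\to\bits$. It then reads the symbols $a_0,a_1$ at these
positions and outputs $f(a_{0|S_0},a_{1|S_1})$. Let
$p_{ij}=\Pr[j_0=j]+\Pr[j_1=j]$.
\begin{enumerate}
\item $C$ is a \emph{$(2,c,\eps)$-smooth code that uses $b$ bits} if some such
decoder has all $p_{ij}\leq c/m$ and, for all $x$ and $i$, outputs $x_i$ with
probability at least $1/2+\eps$ when reading $C(x)$.
\item $C$ is a \emph{$(2,\delta,\eps)$-LDC that uses $b$ bits}, where
$0<\delta\leq1$, if some such decoder, for all $x$ and $i$, outputs $x_i$ with
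probability at least $1/2+\eps$ when reading any word that differs from $C(x)$
in at most $\delta m$ positions.
\end{enumerate}
\end{definition}

The definitions in~\cite{ww} also require $j_0\neq j_1$, in which case $p_{ij}$
is the probability that $j$ is queried. We do not need this restriction.
Throughout, $\eps>0$ and $u=\sum_{i=0}^b\binom{\ell}{i}$.

\begin{definition}
In a one-round \emph{2-server PIR scheme}, a randomized user with input $i\in[n]$
sends a $t$-bit query to each of two servers. Each replies with $\ell$ bits
determined by its query and the database $x\in\bits^n$. The scheme has
\emph{recovery probability} $1/2+\eps$ if, for all $x$ and $i$, the user outputs
$x_i$ with at least this probability. It is \emph{$(1-\eta)$-secure} if changing
$i$ changes the distribution of each single query by at most $\eta$ in total
variation distance. It \emph{uses $b$ bits} if the user reads $b$ bits of each
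reply, at locations fixed by $i$ and the user's coins.
\end{definition}

\section{Bounding the Dimension of a Vector Encoding}\label{secdim}

\subsection{The three-lines theorem}

We need the following textbook theorem of Hadamard, and include its proof.

\begin{lemma}[Hadamard]\label{lemthree}
Let $h$ be an entire function that is bounded on the strip $0\leq\re z\leq1$,
and let $K\geq1$. If $|h|\leq1$ on the line $\re z=0$ and $|h|\leq K$ on the line
$\re z=1$, then $|h(s)|\leq K^s$ for all $s\in[0,1]$.
\end{lemma}

\begin{proof}
For $\tau>0$, the function $h(z)K^{-z}/(1+\tau z)$ has modulus at most~1 on both
lines, and tends to~0 uniformly in the strip as $|\im z|\to\infty$. By the maximum
modulus principle on a tall rectangle, its modulus at $s$ is at most~1. Let
$\tau\to0$.
\end{proof}

\subsection{The dimension bound}

The next lemma says that a unit vector in $\R^N$ cannot reveal many independent
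bits through quadratic forms.

\begin{lemma}\label{lemdim}
Let $v_x\in\R^N$ be a unit vector for each $x\in\bits^n$, and let $A_1,\ldots,A_n$
be real symmetric $N\times N$ matrices. Then for uniformly random $x$,
$$
\sum_{i=1}^n\E_x\left[(-1)^{x_i}\,v_x^{\top}A_iv_x-\norm{A_iv_x}^2\right]
\leq\frac12\ln N.
$$
\end{lemma}

\begin{proof}
Let $B_i=(-1)^{x_i}A_i-A_i^2$. This is a symmetric matrix that depends on $x$ only
through $x_i$. For complex $z$ define
$$
P_x(z)=e^{zB_n}\cdots e^{zB_1}
\qquad\mbox{and}\qquad
h(z)=\E_x\left[v_x^{\top}P_x(z)v_x\right].
$$
The $B_i$ have real eigenvalues, so the entire function $h$ is bounded on the
strip $0\leq\re z\leq1$. We have $h(0)=1$, and
$h'(0)=\sum_i\E_x[v_x^{\top}B_iv_x]$ is the sum we want to bound.

If $\re z=0$, then $P_x(z)$ is unitary, so $|h(z)|\leq1$.

If $\re z=1$, then for every fixed $w\in\mathbb{C}^N$,
$$
\E_{x_i}\norm{e^{zB_i}w}^2
=w^*\,\E_{x_i}\!\left[e^{2B_i}\right]w
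=w^*\cosh(2A_i)\,e^{-2A_i^2}\,w
\leq\norm{w}^2,
$$
since $\cosh(2\lambda)\leq e^{2\lambda^2}$ for each eigenvalue $\lambda$ of $A_i$.
Averaging over $x_n,\ldots,x_1$ in turn gives $\E_x\norm{P_x(z)w}^2\leq\norm{w}^2$.
Summing over the $N$ standard basis vectors $w$, we see that the Frobenius norm
satisfies $\E_x\norm{P_x(z)}_F^2\leq N$. Hence
$|h(z)|\leq\E_x\norm{P_x(z)}_F\leq\sqrt N$.

By Lemma~\ref{lemthree}, $h(s)\leq N^{s/2}$ for $s\in[0,1]$. Equality holds at
$s=0$, so $h'(0)\leq\frac12\ln N$.
\end{proof}

\section{Lower Bounds for 2-Query Codes}

\subsection{From a decoder to a matrix}\label{ssecmatrix}

For a symbol $a\in\bits^\ell$, let $\phi(a)=(\chi_T(a))_{|T|\leq b}\in\{\pm1\}^u$.
Expanding every symbol of the codeword in this way gives a vector with $m$ blocks,
$$
y_x=\bigl(\phi(C(x)_1),\ldots,\phi(C(x)_m)\bigr)\in\{\pm1\}^{mu}.
$$

\begin{lemma}\label{lemmatrix}
If $C$ is a $(2,c,\eps)$-smooth code that uses $b$ bits, then there are real
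symmetric matrices $A_1,\ldots,A_n$ such that for all $x$ and $i$,
$$
(-1)^{x_i}\,y_x^{\top}A_iy_x\geq4\eps
\qquad\mbox{and}\qquad
\norm{A_iy_x}^2\leq\frac{2c}{m}.
$$
\end{lemma}

\begin{proof}
Fix $i$ and the decoder's coins $r$, and hence $j_0,j_1,S_0,S_1,f$. Since
$|S_0|=|S_1|=b$, Fourier expansion gives a real $u\times u$ matrix $F$ with
$$
(-1)^{f(a_{0|S_0},\,a_{1|S_1})}=\phi(a_0)^{\top}F\phi(a_1)
\qquad\mbox{for all }a_0,a_1\in\bits^\ell.
$$
For fixed $a_1$, the vector $F\phi(a_1)$ lists the Fourier coefficients of a
$\pm1$-valued function of $a_0$, so it is a unit vector by Parseval's identity.
Likewise $F^{\top}\phi(a_0)$ is a unit vector.

Let $M_r$ be the $mu\times mu$ matrix with $F$ in block $(j_0,j_1)$ and zeros
elsewhere, and put $A_i=\E_r[M_r+M_r^{\top}]$. The number
$(-1)^{x_i}y_x^{\top}M_ry_x$ is $1$ if the decoder is right and $-1$ if it is
wrong. Its mean is at least $2\eps$, which gives the first inequality.

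The vector $(M_r+M_r^{\top})y_x$ is a unit vector in block $j_0$ plus a unit vector
in block $j_1$. By the triangle inequality, block $j$ of $A_iy_x$ therefore has
norm at most $p_{ij}$. Thus
$\norm{A_iy_x}^2\leq\sum_jp_{ij}^2\leq(c/m)\sum_jp_{ij}=2c/m$.
\end{proof}

\subsection{The bound for smooth codes and LDCs}\label{ssecmain}

\begin{theorem}\label{thmain}
If $C:\bits^n\to(\bits^\ell)^m$ is a $(2,c,\eps)$-smooth code that uses $b$ bits,
then
$$
\ln(mu)\geq\frac{4\eps^2n}{cu}.
$$
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lemdim} with $N=mu$ to the unit vectors $y_x/\sqrt{mu}$ and the
matrices $\theta A_i$, where the $A_i$ come from Lemma~\ref{lemmatrix} and
$\theta=\eps m/c$. This gives
$$
\frac12\ln(mu)\geq\frac{n}{mu}\left(4\eps\theta-\frac{2c\theta^2}{m}\right)
=\frac{2\eps^2n}{cu}.
$$
\end{proof}

To recover~(\ref{eqww}), use the standard estimate $1-H(1/2+\gamma)\leq4\gamma^2$.
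It gives $2^{b+1}d\leq4\eps^2/(cu)$, so Theorem~\ref{thmain} implies
$m\geq2^{2^{b+1}dn-\log u}$, which is stronger.

If $b=\ell$, then $u=2^\ell$. For $m\geq2$ (automatic with distinct queries) we
have $\log(mu)\leq(\ell+1)\log m$. Hence
$m=2^{\Omega(\eps^2n/((\ell+1)2^\ell c))}$, which includes the bound
$m=2^{\Omega(\eps^2n/(2^{2\ell}c))}$ stated in~\cite{ww} for this case.
For general $b$, the asymptotic statements in~\cite{ww} suppress the term
$\log u$ that appears in~(\ref{eqww}). We keep this term explicit everywhere.

The passage to LDCs is the argument of Katz and Trevisan~\cite{kt}.

\begin{corollary}\label{corldc}
If $C:\bits^n\to(\bits^\ell)^m$ is a $(2,\delta,\eps)$-LDC that uses $b$ bits, then
$\ln(mu)\geq\delta\eps^2n/u$.
\end{corollary}

\begin{proof}
Fix $i$ and call $j$ heavy if $p_{ij}>2/(\delta m)$. At most $\delta m$ positions
are heavy, so the decoder keeps advantage $\eps$ if every heavy query is answered
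by $0^\ell$. Answer them in this way, and replace each by a uniformly random
query whose result is ignored. Now all $p_{ij}\leq2/(\delta m)+2/m\leq4/(\delta m)$,
and Theorem~\ref{thmain} applies with $c=4/\delta$.
\end{proof}

This contains \cite[Corollary~1]{ww}, where the coefficient of $n$ is at most
$\delta\eps^2/(2^bu)$.

\section{Lower Bounds for 2-Server PIR}

\subsection{Schemes that use few bits}

We use the reduction of Goldreich et al.~\cite[Lemma~7.1]{gkst}, in the form
in which it is quoted in~\cite{ww}.

\begin{lemma}[Goldreich et al.]\label{lemgkst}
A $(1-\eta)$-secure 2-server PIR scheme with $t$-bit queries, $\ell$-bit answers
and recovery probability $1/2+\eps$ that uses $b$ bits yields a
$(2,3,\eps-\eta)$-smooth code $C:\bits^n\to(\bits^\ell)^m$ that uses $b$ bits
and has $m\leq6\cdot2^t$.
\end{lemma}

\begin{theorem}\label{thpir}
If $\eta<\eps$, then every scheme as in Lemma~\ref{lemgkst} satisfies
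$$
t\geq\frac{(\eps-\eta)^2n}{u}-\log(6u).
$$
\end{theorem}

\begin{proof}
By Lemma~\ref{lemgkst} and Theorem~\ref{thmain},
$t+\log(6u)\geq\ln(mu)\geq4(\eps-\eta)^2n/(3u)$.
\end{proof}

Since $u\leq(\ell+1)^b$, for fixed $b$, $\eps$ and $\eta<\eps$ the total
communication is $2(t+\ell)=\Omega(n^{1/(b+1)})$, as in~\cite{ww}.

\subsection{Schemes that use all bits}

Assume now perfect recovery and privacy, that is, $\eps=1/2$ and $\eta=0$. For
such schemes Katz and Trevisan~\cite[Theorem~6]{kt} give
$t\geq2\log(n/\ell)-O(1)$; we take this PIR formulation from~\cite{ww}. Combining
the two bounds in the manner of~\cite{ww} recovers the result attributed to Lee
in~\cite{bpp}.

\begin{corollary}
Every one-round 2-server PIR scheme with perfect recovery and privacy has
$2(t+\ell)\geq6\log n-O(\log\log n)$.
\end{corollary}

\begin{proof}
We may assume $t+\ell\leq3\log n$. Theorem~\ref{thpir} with $u=2^\ell$ gives
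$n/2^{\ell+2}\leq3\log n+\log6$, so $\ell\geq\log n-O(\log\log n)$. Since
$\ell\leq3\log n$, the bound of Katz and Trevisan gives
$t\geq2\log n-O(\log\log n)$. Add the two inequalities.
\end{proof}

\section{Conclusion and Open Problems}

The theorem of Wehner and de~Wolf follows from two short lemmas, and the factor
$2^b$ lost in simulating the decoder by a quantum query turns out to be
unnecessary. The proof also needs correctness only on average over $x$ and $i$,
because Lemma~\ref{lemdim} involves only that average.

Our bound says nothing once $u$ is comparable to $n$. Some dependence on the
alphabet is unavoidable, since large alphabets admit 2-query codes of
subexponential length~\cite{dg,bpp}. It would be interesting to find the right
dependence on $\ell$ and $b$, and to know whether $\ln(mu)$ in
Theorem~\ref{thmain} can be replaced by $O(\ln m)$ for all $m\geq2$. Our argument
relies on the decoder being a quadratic form, and we do not see how to make it
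improve the known bounds for three or more queries.

\end{document}
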